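\documentclass[a4paper,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,top=2.5cm,right=3cm,bottom=3.3cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Log-Optimal Thresholds for Distributed Estimation\\ over Sensor Networks with Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed estimator of Fischione, Speranzon, Johansson and Sangiovanni-Vincentelli, each node keeps the norm of its weights below a threshold. Their main theorem states that, within a sufficient condition for stability, a system of two-hop equations maximizes the sum of the thresholds. We show that this holds only if the two-hop graph is a disjoint union of complete graphs, and that the equations always maximize the product. We then remove the sufficient condition. For every network and every stationary loss process, we determine the largest long-run geometric mean of the thresholds over all causal policies, centralized ones included, that meet a worst-case bias budget. For losses that are i.i.d.\ in time, the optimum is a memoryless one-hop rule. It is computed by an asynchronous iteration whose rate does not depend on the network; one global scalar is needed if the budget is shared among the nodes. The gain over the two-hop thresholds can be of the order of the number of nodes. For power means with exponent in $(0,1]$, the problem is NP-hard to approximate, even with constant thresholds and no losses.
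\end{abstract}

\section{Introduction}

A wireless sensor network can track a slowly varying quantity without a fusion center. Each node combines the noisy measurements and the previous estimates that reach it from its neighbors. Weight placed on previous estimates reduces the noise, but it also makes the node lag behind the signal, and this bias is passed on to other nodes. Since packets are lost at random, a node does not know who will use its estimate next.

Fischione, Speranzon, Johansson and Sangiovanni-Vincentelli~\cite{FSJS} control the bias by thresholds. Node $i$ minimizes its own error variance, subject to a bound $\psi_i$ on the squared norm of the weights it gives to previous estimates. A larger threshold leaves the node more freedom, so the thresholds should be as large as the bias permits. Theorem~4.1 of~\cite{FSJS} states that, under a set of two-hop inequalities sufficient for stability, $\sum_i\psi_i$ is maximized by turning all the inequalities into equations.

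In this paper we first correct that theorem. It fails on a path with four nodes, and the objective that its equations maximize is $\sum_i\log\psi_i$ (Proposition~\ref{prop:old}). Our main result, Theorem~\ref{thm:main}, maximizes the long-run average of this objective over \emph{all} causal policies that meet a worst-case bias budget. It allows directed networks, dependent links and stationary losses with memory. The optimum is again given by the unique solution of a system with one equation per node. For losses that are i.i.d.\ in time it takes the form
\[
\psi_i(t)=\frac{b_i^2}{\sum_{j\text{ heard by $i$ at time $t$}}(b_j+\Delta)^2},\qquad t\ge2,
\]
where $\Delta$ bounds the increments of the signal and the $b_j$ are constants. Thus a coordinator who sees all past and present losses can do no better than nodes that see only their incoming packets. As in~\cite{FSJS}, the quantity optimized is the size of the thresholds. We do not claim that the resulting filter has the least possible variance.

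\subsection{Related Work}

The estimator was introduced in~\cite{JSAC} and extended to lossy links in~\cite{FSJS,IPSN}. Fast-Lipschitz optimization~\cite{FL,JFW} gives general sufficient conditions for an optimum to satisfy all of a given set of constraints with equality. Later versions of the estimator use a signal model~\cite{XFS} or trade bias against variance~\cite{BZFP}. We know of no earlier result that optimizes the thresholds over all causal policies under the exact bias constraint.

Several of our tools are known. The two-hop equations are a symmetric matrix scaling problem~\cite{SK}, and the link between scaling and products of diagonal gains goes back to Friedland and Karlin~\cite{FK}. Closest to our averaging argument is Mierczy\'nski~\cite{Mi}, who shows that replacing random diagonal gains of a fixed nonnegative matrix by their geometric means does not increase the top Lyapunov exponent. Here the matrix is itself random, the gains react to it, and the system is driven by the signal. Optimizing a logarithmic objective one step at a time under the conditional law is the principle of log-optimal investment~\cite{AC}. We also use a weighted Caro--Wei inequality (see~\cite{MS}) and the method of monotone asynchronous iterations~\cite{BT,Yates}. A contrast between hard sum objectives and tractable fair objectives is known in power control~\cite{LZ}.

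Section~\ref{sec:model} gives the model, and Section~\ref{sec:est} finds the worst-case bias of a threshold policy. Section~\ref{sec:thr} contains the main theorem and the distributed algorithm. Section~\ref{sec:perf} measures the gain, and Section~\ref{sec:end} concludes.

\subsection{Notation}

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces. The all-ones vector is $\one$, and $\preceq$ is the componentwise order. The independence number of a graph $H$ is $\alpha(H)$. Expectation over the measurement noise alone is $\E_v$, and expectation over a matrix $\Phi$ with law $\nu$ is $\E_\nu$.

\section{Problem Formulation}\label{sec:model}

Nodes $i=1,\dots,N$ measure $u_i(t)=d(t)+v_i(t)$. The $v_i(t)$ are independent, with mean zero and variance $\sigma^2$. The signal is deterministic and unknown, and $\delta(t)=d(t)-d(t-1)$ satisfies $|\delta(t)|\le\Delta$ for a known $\Delta>0$.

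Let $\phi_{ij}(t)=1$ if node $i$ receives the packet of node $j$ at time $t$, and $\phi_{ij}(t)=0$ otherwise. Always $\phi_{ii}(t)=1$. Put $\Phi(t)=[\phi_{ij}(t)]$ and $n_i(t)=\sum_j\phi_{ij}(t)$. The process $\Phi(t)$ is adapted to a filtration $(\cF_t)$ that is independent of the noise. Let $\nu_t$ be the conditional law of $\Phi(t+1)$ given $\cF_t$. It is a random point of a finite-dimensional simplex. We assume throughout that
\begin{equation}\label{eq:assume}
\nu_t\text{ converges in distribution to some }\nu_\infty .
\end{equation}
Every stationary loss process satisfies~\eqref{eq:assume} with its natural filtration. Indeed, in its two-sided extension, $\nu_t$ is distributed as the conditional law of $\Phi(1)$ given $\Phi(1-t),\dots,\Phi(0)$, which converges by the martingale convergence theorem. We call the losses \emph{i.i.d.} if $\nu_t$ equals a fixed law $\nu$ for all $t$. Different links may then still be dependent and have different loss probabilities.

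Starting from $x_i(0)=u_i(0)$, node $i$ computes
\begin{equation}\label{eq:filter}
x_i(t)=\sum_jk_{ij}(t)x_j(t-1)+\sum_jh_{ij}(t)u_j(t),\qquad \sum_j\big(k_{ij}(t)+h_{ij}(t)\big)=1 .
\end{equation}
The weights are $\cF_t$-measurable and vanish when $\phi_{ij}(t)=0$. We write $K(t)=[k_{ij}(t)]$.

A \emph{policy} is any adapted sequence $\psi(t)\in(0,\infty)^N$, $t\ge1$. Weights are \emph{permitted} by the policy if $\sum_jk_{ij}(t)^2\le\psi_i(t)$ for all $i$ and $t$.

\section{Distributed Minimum Variance Estimator}\label{sec:est}

In the minimum variance estimator of~\cite{FSJS}, each node selects at each step the permitted weights that minimize its variance with respect to the noise. The nodes do not coordinate these choices, so a policy has to control the bias for all permitted weights. We now find exactly what a policy guarantees.

\subsection{Estimation Error}

By~\eqref{eq:filter}, the bias $\bar e(t)=\E_vx(t)-d(t)\one$ obeys
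\[
\bar e(t)=K(t)\big(\bar e(t-1)-\delta(t)\one\big),\qquad \bar e(0)=0 .
\]
For $b\succeq0$ put $D_i(\Phi,b)=\sum_j\phi_{ij}(b_j+\Delta)^2$. The \emph{envelope} of a policy is the nonnegative process defined by
\begin{equation}\label{eq:env}
b(0)=0,\qquad b_i(t)^2=\psi_i(t)\,D_i\big(\Phi(t),b(t-1)\big).
\end{equation}

\begin{proposition}\label{prop:env}
For all signals and permitted weights, $|\bar e_i(t)|\le b_i(t)$. One signal and one choice of permitted weights give equality for all $i$, all $t$ and all loss realizations.
\end{proposition}

\begin{proof}
By induction and the Cauchy--Schwarz inequality,
\[
|\bar e_i(t)|\le\sum_j|k_{ij}(t)|\,(b_j(t-1)+\Delta)\le b_i(t).
\]
For equality take $d(t)=-\Delta t$ and
\[
k_{ij}(t)=\phi_{ij}(t)\,(b_j(t-1)+\Delta)\sqrt{\psi_i(t)/D_i(\Phi(t),b(t-1))},
\]
and choose $h_{ii}(t)$ to satisfy~\eqref{eq:filter}.
\end{proof}

\subsection{Bias Budgets}

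Fix $\gamma\in(0,1)$ and put $\beta=\Delta\gamma/(1-\gamma)$, so that $\gamma=\beta/(\beta+\Delta)$. In~\cite[Proposition~3.1]{FSJS}, the condition $\|K(t)\|\le\gamma$ serves to bound the norm of the bias by $\sqrt N\beta$. We impose a bias bound directly, either on the whole network or on each node:
\begin{align}
&\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\|b(t)\|^2\le N\beta^2,\tag{A}\\
&b_i(t)\le\beta\quad\text{for all $i$ and $t$.}\tag{B}
\end{align}
Clearly (B) implies (A). By Proposition~\ref{prop:env}, each budget holds if and only if the absolute bias obeys the same bound for all signals and permitted weights.

Given $\Phi$, let $\Theta_i$ be the set of nodes $l\ne i$ such that $\phi_{ij}=\phi_{lj}=1$ for some $j$. These sets are the neighborhoods of an undirected graph $H$, the \emph{two-hop graph}. The constraint used in~\cite{FSJS} is
\begin{equation}\label{eq:twohop}
\psi_i+\sqrt{\psi_i}\sum_{l\in\Theta_i}\sqrt{\psi_l}\le\gamma^2,\qquad i=1,\dots,N .
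\end{equation}
The right side is called $\gamma_{\max}$ there. We write $\gamma^2$ because it bounds $\|K\|^2$.

\begin{proposition}\label{prop:col}
All permitted matrices satisfy $\|K\|\le\gamma$ if and only if
\begin{equation}\label{eq:col}
\sum_i\phi_{ij}\psi_i\le\gamma^2,\qquad j=1,\dots,N .
\end{equation}
Condition~\eqref{eq:twohop} implies~\eqref{eq:col}. A policy that satisfies~\eqref{eq:col} at all times meets {\rm(A)}.
\end{proposition}

\begin{proof}
Cauchy--Schwarz gives $\|Kw\|^2\le\sum_jw_j^2\sum_i\phi_{ij}\psi_i$, so~\eqref{eq:col} is sufficient. The matrix whose only nonzero column is the $j$th, with entries $\phi_{ij}\sqrt{\psi_i}$, shows that it is necessary.

Let $O_j=\{i:\phi_{ij}=1\}$, and let $i$ have the largest threshold in $O_j$. Since $O_j\subseteq\Theta_i\cup\{i\}$,
\begin{equation}\label{eq:Oj}
\sum_{l\in O_j}\psi_l\le\psi_i+\sqrt{\psi_i}\sum_{l\in\Theta_i}\sqrt{\psi_l},
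\end{equation}
which proves the second claim. Finally, \eqref{eq:env} and~\eqref{eq:col} give $\|b(t)\|\le\gamma\|b(t-1)+\Delta\one\|$. Hence $\|b(t)\|\le\sqrt N\beta$ by induction.
\end{proof}

\section{Computation of the Thresholds}\label{sec:thr}

We first solve the problem posed in~\cite{FSJS}, which tells us what objective to use. We then maximize that objective under (A) and (B), and distribute the computation.

\subsection{The Two-Hop Problem}

\begin{proposition}\label{prop:old}
Fix $\Phi$ and consider the positive vectors satisfying~\eqref{eq:twohop}.
\begin{itemize}
\item[(i)] Exactly one of them, $\psi^\circ$, satisfies all the constraints with equality. It is the unique maximizer of $\sum_i\log\psi_i$.
\item[(ii)] The supremum of $\sum_i\psi_i$ is $\gamma^2\alpha(H)$. If every component of $H$ is complete, then $\psi^\circ$ attains it. Otherwise it is not attained.
\end{itemize}
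\end{proposition}

\begin{proof}
Let $A$ be the adjacency matrix of $H$ plus the identity, and put $y_i=\sqrt{\psi_i}/\gamma$. The constraints become $y_i(Ay)_i\le1$.

(i) The function $\frac12y^TAy-\sum_i\log y_i$ tends to infinity as $y$ leaves the compact subsets of the open orthant. It therefore has a minimizer $y^\circ$, and there $y_i^\circ(Ay^\circ)_i=1$. The matrix $Q_{ij}=y_i^\circ A_{ij}y_j^\circ$ is doubly stochastic. For feasible $y$ and $w_i=y_i/y_i^\circ$,
\[
N\ge y^TAy=\sum_{i,j}Q_{ij}w_iw_j\ge\sum_{i,j}Q_{ij}\big(1+\log(w_iw_j)\big)=N+2\sum_i\log w_i .
\]
Thus $\sum_i\log w_i\le0$. Since $Q_{ii}>0$, equality forces $w=\one$. The argument applies to any solution of the equations, so there is only one.

(ii) Give the nodes independent exponential clocks with rates $y_i$. The nodes that ring before all their neighbors in $H$ form an independent set $I$. Hence
\[
\sum_iy_i^2\le\sum_i\frac{y_i}{(Ay)_i}=\E|I|\le\alpha(H).
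\]
The bound is approached by taking $y_i$ slightly below $1$ on a maximum independent set and sufficiently small elsewhere. If every component $C$ is complete, then $\psi_i^\circ=\gamma^2/|C|$ on $C$, which attains the bound. Otherwise $H$ has fewer than $\alpha(H)$ components. With positive probability the clocks of each component ring in a breadth-first order, and then $I$ has one node per component. So $\E|I|<\alpha(H)$.
\end{proof}

\begin{example}
On a path with four nodes and no losses, $\psi^\circ/\gamma^2=(\sqrt2-1)(1,\frac12,\frac12,1)$ has sum below $1.25$. The feasible point $\psi/\gamma^2=(0.81,0.01,0.01,0.81)$ has sum $1.64$. So Theorem~4.1 of~\cite{FSJS} is false as stated. The definition of $\Theta_i$ in~\cite{FSJS} can also be read as including $i$. In that reading the equations give the sum $5/(3+\sqrt6)<0.92$, and $(0.49,10^{-4},10^{-4},0.49)$ is a better feasible point.
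\end{example}

\subsection{Optimality Equations}

In view of Proposition~\ref{prop:old}, we evaluate a policy by
\[
J(\psi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i\E\log\psi_i(t).
\]
Thus $e^{J/N}$ is the long-run geometric mean of the thresholds. Under either budget the expectations exist in $[-\infty,\infty)$, because $\psi_i(t)\le b_i(t)^2/\Delta^2$.

For a law $\nu$, define
\[
F_\nu(b)=\sum_i\E_\nu\log\frac{b_i^2}{D_i(\Phi,b)},\qquad
r_{ij}(b)=\E_\nu\frac{\phi_{ij}}{D_i(\Phi,b)},\qquad R_j(b)=\sum_ir_{ij}(b).
\]
For $\mu\ge0$ and $z>0$ let
\[
g_\mu(z)=\frac{1-\mu z^2}{z(z+\Delta)} .
\]
On the interval where it is positive, $g_\mu$ decreases from $\infty$ to $0$. Its inverse there is $g_\mu^{-1}(R)=2/\big(R\Delta+\sqrt{R^2\Delta^2+4R+4\mu}\big)$. Our equations are
\begin{equation}\label{eq:main}
b_j=\min\big\{c,\;g_\mu^{-1}(R_j(b))\big\},\qquad j=1,\dots,N,
\end{equation}
with $c=\infty$ and $\mu>0$ for budget (A), and with $c=\beta$ and $\mu=0$ for budget (B).

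\begin{theorem}\label{thm:main}
Assume~\eqref{eq:assume}, and fix budget {\rm(A)} or {\rm(B)}.
\begin{itemize}
\item[(i)] For every law $\nu$, the system~\eqref{eq:main} has a unique positive solution $b^\mu(\nu)$. For {\rm(A)}, exactly one $\mu>0$ satisfies $\E\|b^\mu(\nu_\infty)\|^2=N\beta^2$, and this value is used below.
\item[(ii)] Put $b^*(0)=0$ and $b^*(t)=b^\mu(\nu_t)$ for $t\ge1$. The policy
\begin{equation}\label{eq:policy}
\psi_i^*(t)=\frac{b_i^*(t)^2}{\sum_j\phi_{ij}(t)\,(b_j^*(t-1)+\Delta)^2}
\end{equation}
meets the budget and maximizes $J$ among all policies that meet it. Its value is $J^*=\E F_{\nu_\infty}(b^\mu(\nu_\infty))$. Moreover, every policy that meets the budget satisfies
\begin{equation}\label{eq:gap}
J(\psi)\le J^*-\mu\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E\|b(t)-b^*(t)\|^2 .
\end{equation}
\item[(iii)] Let $\hat\beta=\beta/\sqrt{1-\gamma}$ for {\rm(A)} and $\hat\beta=\beta$ for {\rm(B)}. Under $\psi^*$, for every loss realization, all permitted weights and all $t>s\ge0$,
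\[
\|\bar e(t)\|_\infty\le\hat\beta,\qquad
\|K(t)\cdots K(s+1)\|_\infty\le\Big(1+\frac{\hat\beta}{\Delta}\Big)\Big(\frac{\hat\beta}{\hat\beta+\Delta}\Big)^{t-s}.
\]
For i.i.d.\ losses, also $\|\bar e(t)\|\le\sqrt N\beta$ for every realization and every $t$.
\end{itemize}
\end{theorem}

The policy $\psi^*$ need not keep $\|K(t)\|\le\gamma$. By (iii) it is still exponentially stable, with constants independent of the network, and under (B) the rate is $\gamma$.

The proof rests on two lemmas. The first solves a problem with a single time step.

\begin{lemma}\label{lem:static}
The system~\eqref{eq:main} has a unique positive solution $b^*=b^\mu(\nu)$. It is continuous in $\nu$, and for {\rm(A)} it is jointly continuous in $(\mu,\nu)$. For every positive $b$ with all $b_j\le c$,
\begin{equation}\label{eq:static}
F_\nu(b)-\mu\|b\|^2\le F_\nu(b^*)-\mu\|b^*\|^2-\mu\|b-b^*\|^2 .
\end{equation}
\end{lemma}

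\begin{proof}
Use the coordinates $\xi_j=\log b_j$. After expanding the squares, $D_i$ is a positive combination of exponentials of linear forms in $\xi$. The forms $0$ and $2\xi_i$ both occur. So $\log D_i$ is convex, and it is strictly convex along every line on which $\xi_i$ varies. Hence $F_\nu$ and $G=F_\nu-\mu\|b\|^2$ are strictly concave in $\xi$. Since
\[
G\le2\sum_i\log\frac{b_i}{b_i+\Delta}-\mu\|b\|^2,
\]
the superlevel sets of $G$ in $\{\xi:\xi_j\le\log c\text{ for all }j\}$ are compact. Thus $G$ has a unique maximizer there, characterized by the first-order conditions. We have
\[
\frac{\partial G}{\partial\xi_j}=2b_j(b_j+\Delta)\big(g_\mu(b_j)-R_j(b)\big),\qquad R_j(b)>0 .
\]
The conditions say that this derivative vanishes if $b_j<c$ and is nonnegative if $b_j=c$. That is exactly~\eqref{eq:main}.

So $\partial F_\nu/\partial\xi_j\ge2\mu(b_j^*)^2$ at $b^*$, with equality unless $b_j^*=c$. In the latter case $\log(b_j/b_j^*)\le0$. Concavity and $\log w\le w-1$ now give
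\[
F_\nu(b)-F_\nu(b^*)\le2\mu\sum_j(b_j^*)^2\log\frac{b_j}{b_j^*}\le2\mu\sum_jb_j^*(b_j-b_j^*),
\]
which rearranges to~\eqref{eq:static}.

Finally, $b_j^*\le\mu^{-1/2}$ for (A) and $b_j^*\le\beta$ for (B). The right side of~\eqref{eq:main} is positive and continuous in $(\mu,\nu,b)$ for $b\succeq0$. Along a convergent sequence of parameters, every limit point of the solutions therefore solves the limiting system. Uniqueness gives continuity.
\end{proof}

The second lemma determines the multiplier of the shared budget.

\begin{lemma}\label{lem:mu}
For {\rm(A)}, exactly one $\mu>0$ satisfies $\E\|b^\mu(\nu_\infty)\|^2=N\beta^2$. It obeys
\begin{equation}\label{eq:mu}
\frac{1-\gamma}{\beta^2}=\frac{\Delta}{\beta^2(\beta+\Delta)}\le\mu\le\frac1{\beta^2}.
\end{equation}
\end{lemma}

\begin{proof}
Define $\rho(\mu)>0$ by $N\rho^2=\E\|b^\mu(\nu_\infty)\|^2$. Then $\rho\le\mu^{-1/2}$, and $\rho$ is continuous by dominated convergence. Let $\mu<\mu'$, and let $b,b'$ be the solutions for the same $\nu$. They differ, because $g_\mu(b_j)=R_j(b)$ determines $\mu$. Adding the two instances of~\eqref{eq:static} gives
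\[
(\mu'-\mu)\big(\|b\|^2-\|b'\|^2\big)\ge(\mu+\mu')\|b-b'\|^2>0 .
\]
So $\rho$ is strictly decreasing.

Multiply $g_\mu(b_j)=R_j(b)$ by $(b_j+\Delta)^2$ and sum over $j$. By the definition of $D_i$, the right sides add up to $N$. This yields
\[
\mu\sum_jb_j(b_j+\Delta)=\Delta\sum_j\frac1{b_j}.
\]
Taking expectations and using Jensen's inequality on both sides, we get $\mu\rho(\rho+\Delta)\ge\Delta/\rho$. Hence $\rho\to\infty$ as $\mu\to0$, while $\rho\to0$ as $\mu\to\infty$. So $\rho=\beta$ for exactly one $\mu$, and the two bounds on $\rho$ give~\eqref{eq:mu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is contained in the lemmas.

For (ii), take a policy that meets the budget. We may assume that every $\E\log\psi_i(t)$ is finite, since otherwise $J=-\infty$. We have
\begin{equation}\label{eq:Dbound}
\Delta^2\le D_i(\Phi,b)\le2\|b\|^2+2N\Delta^2,
\end{equation}
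so by~\eqref{eq:env} all the logarithms below are integrable. Since $b(t-1)$ is $\cF_{t-1}$-measurable, conditioning on $\cF_{t-1}$ gives
\[
\E\log\psi_i(t)=\E\log b_i(t)^2-W_i(t-1),\qquad W_i(t):=\E\big[\E_{\nu_t}\log D_i(\Phi,b(t))\big].
\]
Either budget implies $\E\|b(T)\|^2=O(T)$. By~\eqref{eq:Dbound} and Jensen's inequality, $W_i(T)-W_i(0)=O(\log T)$. Shifting the time index of $W_i$ by one, we obtain
\begin{equation}\label{eq:tele}
\frac1T\sum_{t=1}^T\E\log\psi_i(t)=\frac1T\sum_{t=1}^T\E\Big[\E_{\nu_t}\log\frac{b_i(t)^2}{D_i(\Phi,b(t))}\Big]+o(1).
\end{equation}
After summing over $i$, the term of index $t$ on the right is $\E F_{\nu_t}(b(t))$. It involves the envelope at one time only. By~\eqref{eq:static}, it is at most
\[
\E F_{\nu_t}(b^*(t))+\mu\big(\E\|b(t)\|^2-\E\|b^*(t)\|^2\big)-\mu\,\E\|b(t)-b^*(t)\|^2 .
\]
The maps $\nu\mapsto F_\nu(b^\mu(\nu))$ and $\nu\mapsto\|b^\mu(\nu)\|^2$ are continuous on a compact simplex. By~\eqref{eq:assume}, $\E F_{\nu_t}(b^*(t))\to J^*$, and for (A) also $\E\|b^*(t)\|^2\to N\beta^2$. The time average of the middle term thus has upper limit at most zero for (A), and it vanishes for (B). This proves~\eqref{eq:gap}.

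The policy~\eqref{eq:policy} is adapted, and its envelope is $b^*(t)$. It therefore meets the budget, and~\eqref{eq:tele} gives $J(\psi^*)=J^*$.

For (iii), note that $b_j^*(t)\le\hat\beta$. For (A) this follows from $b_j^*(t)\le\mu^{-1/2}$ and~\eqref{eq:mu}. For i.i.d.\ losses, $b^*(t)$ is a constant vector of norm at most $\sqrt N\beta$ when $t\ge1$. Proposition~\ref{prop:env} gives both bias bounds. Finally, if $|w_j|\le\kappa(b_j^*(t-1)+\Delta)$ for all $j$, then Cauchy--Schwarz gives
\[
|(K(t)w)_i|\le\kappa\,b_i^*(t)\le\kappa\,\frac{\hat\beta}{\hat\beta+\Delta}\,(b_i^*(t)+\Delta).
\]
Start at time $s$ with $\kappa=\|w\|_\infty/\Delta$ and iterate.
\end{proof}

We compare the optimum with two other policies. One uses $\psi^\circ$, recomputed for each $\Phi(t)$. The other is the \emph{uniform rule} $\psi_i^u(t)=\gamma^2/n_i(t)$. It is the largest threshold that enforces the standard row-sum condition $\|K(t)\|_\infty\le\gamma$.

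\begin{corollary}\label{cor:compare}
Let $J_A^*$ and $J_B^*$ be the optimal values for the two budgets. Every policy $\psi$ that enforces $\|K(t)\|\le\gamma$ at all times satisfies
\[
J(\psi)\le J(\psi^u)\le J_B^*\le J_A^* .
\]
For stationary losses, $J(\psi^\circ)<J(\psi^u)$ unless the realized network is almost surely a disjoint union of complete graphs.
\end{corollary}

\begin{proof}
The uniform rule meets (B), by induction in~\eqref{eq:env}, and (B) implies (A). Summing~\eqref{eq:col} over $j$ gives $\sum_in_i\psi_i\le N\gamma^2$. By the AM--GM inequality, $\prod_i\psi_i\le\prod_i\psi_i^u$ for every $\Phi$.

Suppose that $\psi^\circ$ gives equality for some $\Phi$. Then~\eqref{eq:col} is tight for every $j$, and so is~\eqref{eq:Oj}. This forces $\psi^\circ$ to be constant on $O_j$, and hence $\Theta_i\cup\{i\}=O_j$ for every $i\in O_j$. As $i\in O_i$, it follows that $\phi_{ij}=1$ if and only if $O_i=O_j$. So $\Phi$ describes a disjoint union of complete graphs. Taking expectations under the stationary law finishes the proof.
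\end{proof}

\subsection{Other Objectives}

For i.i.d.\ losses, memoryless rules suffice for every node separately. Call a policy a \emph{static rule} if its envelope equals a fixed vector $b$ for all $t\ge1$. Put $J_i(\psi)=\liminf_T\frac1T\sum_{t=1}^T\E\log\psi_i(t)$.

\begin{proposition}\label{prop:node}
Let the losses be i.i.d., and let $\psi$ meet {\rm(A)} or {\rm(B)} with all $J_i(\psi)$ finite. Then some static rule $\psi'$ meets the same budget and has $J_i(\psi')\ge J_i(\psi)$ for every $i$.
\end{proposition}

\begin{proof}
Let $f_i(b)=\E_\nu\log(b_i^2/D_i(\Phi,b))$, which is the value of $J_i$ for the static rule with envelope $b$. Define $b^{(T)}$ by $\log b_i^{(T)}=\frac1T\sum_{t=1}^T\E\log b_i(t)$. The function $f_i$ is concave in logarithmic coordinates. So~\eqref{eq:tele} and Jensen's inequality give
\[
\frac1T\sum_{t=1}^T\E\log\psi_i(t)\le f_i(b^{(T)})+o(1),\qquad (b_i^{(T)})^2\le\frac1T\sum_{t=1}^T\E\,b_i(t)^2 .
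\]
The second inequality bounds $b^{(T)}$ above. The first, together with $f_i(b)\le2\log(b_i/\Delta)$, bounds its entries away from zero. Any limit point of $b^{(T)}$ defines the required rule.
\end{proof}

The geometric mean is the limit as $s\to0$ of the power means $M_s(\psi)=(\frac1N\sum_i\psi_i^s)^{1/s}$, and the objective stated in~\cite{FSJS} corresponds to $s=1$. The problem becomes intractable as soon as $s$ is positive.

\begin{proposition}\label{prop:hard}
Fix a rational $s\in(0,1]$, a number $\varepsilon\in(0,1)$, and either budget. Given a rational $\gamma$ and an undirected network without losses, it is NP-hard to approximate within a factor $N^{1-\varepsilon}$ the supremum of $M_s$ over constant threshold vectors that meet the budget.
\end{proposition}

\begin{proof}
We use two facts about a graph with $n$ vertices, edge set $E$ and independence number $\alpha$. For every $\eta>0$, it is NP-hard to approximate $\alpha$ within $n^{1-\eta}$~\cite{Zu}. For nonnegative numbers $a_v$, the Motzkin--Straus theorem~\cite{MoS} gives
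\[
\sum_va_v^2+2\sum_{\{v,w\}\in E}a_va_w\ge\frac1\alpha\Big(\sum_va_v\Big)^2 .
\]
Replace each vertex by $m=\lceil n^{1/s-1}\rceil$ mutually nonadjacent copies, and join all copies of adjacent vertices. The resulting network has $N=nm\le2n^{1/s}$ nodes, and $N^{1-s}\le m$. Take $\gamma=N/(N+1)$, so that $\beta=N\Delta$.

Put $b_i=\beta$ on the copies of a maximum independent set and $b_i=\Delta$ elsewhere. The constant thresholds $\psi_i=b_i^2/D_i(\Phi,b)$ have envelope $b(t)\preceq b$ by induction, so they meet both budgets. On those $\alpha m$ copies, $\psi_i\ge N^2/((N+1)^2+4N)\ge1/8$. Hence $\sum_i\psi_i^s\ge\alpha m/8$.

Conversely, let a constant $\psi$ meet a budget. Let $C$ consist of $l$ nodes with the largest thresholds, let $\tau_l$ be the least of these thresholds, and let $\Phi_C$ be the corresponding principal submatrix. By~\eqref{eq:env}, the positive vector $w(t)=(b_i(t)^2)_{i\in C}$ satisfies $w(t+1)\succeq\tau_l\Phi_Cw(t)$ for $t\ge1$. It cannot grow exponentially, so $\tau_l\|\Phi_C\|\le1$. Now $\|\Phi_C\|\ge1$. Applying Motzkin--Straus to the numbers $a_v\le m$ of copies of $v$ in $C$ also gives
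\[
\|\Phi_C\|\ge\one^T\Phi_C\one/l\ge l/\alpha-m .
\]
Thus $\tau_l\le1$ always, and $\tau_l^s\le(2\alpha/l)^s\le2\alpha m/l$ for $l\ge2\alpha m$. Summing over $l$, we find that the supremum $M^*$ satisfies
\[
\alpha/8\le n(M^*)^s\le2\alpha(2+\log N).
\]
An approximation of $M^*$ within $N^{1-\varepsilon}$ would therefore approximate $\alpha$ within $O(n^{1-\varepsilon}\log n)$.
\end{proof}

\subsection{Distribution of the Computation}

Let the losses be i.i.d., and write $b^*=b^\mu(\nu)$. We assume that node $i$ knows the law of its own row of $\Phi$, so that it can evaluate $r_{ij}$ from the values $b_l$ of its neighbors. For (A), the nodes must also know the scalar $\mu$. For (B), nothing else is needed beyond $\gamma$ and $\Delta$.

For every pair with $\Pr(\phi_{ij}=1)>0$, including $i=j$, two kinds of messages are sent repeatedly.
\begin{enumerate}
\item Node $j$ sends $b_j=\min\{c,\,g_\mu^{-1}(\sum_i\hat r_{ij})\}$ to node $i$. Here $\hat r_{ij}$ is the last value that $j$ received from $i$, initially $1/\Delta^2$.
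\item Node $i$ sends $r_{ij}$ to node $j$, evaluated at the last values $b_l$ that $i$ received, initially $0$.
\end{enumerate}
So these messages must be able to travel both ways along a link. Each one is either delivered at once or lost, in an arbitrary pattern. An \emph{epoch} is a time interval in which every message of the first kind is delivered at least once, and afterwards every message of the second kind is delivered at least once.

\begin{proposition}\label{prop:alg}
In this setting, $0<b_j\le b_j^*$ at all times. After $\ell\ge1$ consecutive epochs,
\[
\max_j\log\frac{b_j^*}{b_j}\le3\Big(\frac{2\gamma}{1+\gamma}\Big)^{\ell-1}\log\frac1{1-\gamma}.
\]
\end{proposition}

\begin{proof}
The functions $r_{ij}$ and $g_\mu^{-1}$ are nonincreasing, and $r_{ij}\le1/\Delta^2$. By induction over deliveries, all current and stored values satisfy $b_j\le b_j^*$ and $\hat r_{ij}\ge r_{ij}(b^*)$.

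Put $q=2\gamma/(1+\gamma)$, so that $2/q=2+\Delta/\beta$. For $0<z\le b_j^*$ we claim that
\begin{equation}\label{eq:slope}
-(\log g_\mu)'(z)=\frac1z+\frac1{z+\Delta}+\frac{2\mu z}{1-\mu z^2}\ge\max\Big\{\frac1z,\ \frac{2}{q(z+\Delta)}\Big\}.
\end{equation}
The first bound is clear. For the second, it suffices that $\Delta/z+2\mu z(z+\Delta)\ge\Delta/\beta$. If $z\le\beta$, the first term is large enough. If $z>\beta$, the budget is (A), and the second term is large enough by~\eqref{eq:mu}.

Let $\varepsilon_\ell=3q^\ell\log(1/(1-\gamma))$. We show that, from the end of epoch $\ell$ onward,
\begin{equation}\label{eq:ind}
2\log\frac{b_j^*+\Delta}{b_j+\Delta}\le\varepsilon_\ell\quad\text{for all }j .
\end{equation}
For $\ell=0$ this holds from the start, because $1+\hat\beta/\Delta\le1+\gamma(1-\gamma)^{-3/2}\le(1-\gamma)^{-3/2}$. Assume it for $\ell-1$. Once the stored values $b_l$ have been refreshed in epoch $\ell$, every $D_i$ computed from them is at least $e^{-\varepsilon_{\ell-1}}D_i(\Phi,b^*)$. So from the end of that epoch onward, $\sum_i\hat r_{ij}\le e^{\varepsilon_{\ell-1}}R_j(b^*)$. For (B), truncation at $c$ amounts to replacing $R$ by $\max\{R,g_0(c)\}$, which preserves this inequality. For both budgets we obtain
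\[
\log g_\mu(b_j)-\log g_\mu(b_j^*)\le\varepsilon_{\ell-1}.
\]
Now integrate~\eqref{eq:slope} from $b_j$ to $b_j^*$. The second bound gives~\eqref{eq:ind} for $\ell$, and the first gives $\log(b_j^*/b_j)\le\varepsilon_{\ell-1}$.
\end{proof}

The estimator can run during this computation. Node $j$ attaches $b_j(t-1)$ to the packet that carries $x_j(t-1)$, using $0$ at the first step, and the nodes apply~\eqref{eq:policy} with the current values in place of $b^*$. These values are then the envelope, and they never exceed $b^*$. The bounds of Theorem~\ref{thm:main}(iii) therefore hold from the start, without the loss-free preliminary phase used in~\cite{FSJS}.

\section{Performance Analysis}\label{sec:perf}

On networks in which all nodes look alike, the optimum is explicit and yields a variance bound.

\begin{proposition}\label{prop:var}
Let the losses be i.i.d., with a law invariant under a transitive group of permutations of the nodes. For either budget, $\psi_i^*(t)=\gamma^2/n_i(t)$ for $t\ge2$. If the minimum variance estimator uses these thresholds and exact covariances, its variances $V_i(t)=\E_v(x_i(t)-\E_vx_i(t))^2$ satisfy
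\[
\limsup_{t\to\infty}\E V_i(t)\le\frac{1-\gamma}{1+\gamma}\,\sigma^2\,\E_\nu\frac1{n_i}.
\]
\end{proposition}

\begin{proof}
By uniqueness, $b^*=z\one$ for some $z$. For (A), the choice of $\mu$ gives $z=\beta$. For (B), $b^*$ maximizes $F_\nu$ and $F_\nu(z\one)$ increases with $z$, so again $z=\beta$. This gives the thresholds.

For $t\ge2$, the weights $k_{ij}=\gamma\phi_{ij}/n_i$ and $h_{ij}=(1-\gamma)\phi_{ij}/n_i$ are permitted. The variance of an average is at most the average of the variances, so
\[
V_i(t)\le\gamma^2\sum_j\frac{\phi_{ij}(t)}{n_i(t)}V_j(t-1)+\frac{(1-\gamma)^2\sigma^2}{n_i(t)} .
\]
Since $\Phi(t)$ is independent of $V(t-1)$, and $\E_\nu(1/n_i)$ does not depend on $i$,
\[
\max_i\E V_i(t)\le\gamma^2\max_i\E V_i(t-1)+(1-\gamma)^2\sigma^2\,\E_\nu(1/n_i).
\]
As $V_i(1)\le\sigma^2$, the claim follows by iteration.
\end{proof}

The corresponding factor in~\cite[Proposition~5.4]{FSJS}, which is stated for general networks, exceeds $1/2$ and tends to $1$ as $N$ grows. The factor $(1-\gamma)/(1+\gamma)$ is independent of $N$ and tends to $0$ as $\gamma\to1$. The next example shows that the two-hop thresholds cannot achieve this in general.

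\begin{example}
Take the Cayley graph of $\mathbb Z_N$ with a symmetric connection set $S\ni0$ that is not a subgroup, and no losses. Then $\psi_i^\circ=\gamma^2/|S+S|$ and $\psi_i^*=\gamma^2/|S|$, where $|S+S|>|S|$. Under $\psi^\circ$, Cauchy--Schwarz gives $\sum_jk_{ij}\le\sqrt{|S|/|S+S|}$. Hence, for all $\gamma$, $\Delta$ and $t\ge1$,
\[
V_i(t)\ge\sigma^2\sum_jh_{ij}(t)^2\ge\frac{\sigma^2}{|S|}\Big(1-\sqrt{|S|/|S+S|}\Big)^2>0 .
\]
Under $\psi^*$, let $\Delta<1$ and take $\gamma=1-\Delta^{2/3}$. By Theorem~\ref{thm:main}(iii) for budget (B) and Proposition~\ref{prop:var}, the limiting mean square error at every node is at most $(1+\sigma^2/|S|)\Delta^{2/3}$. It tends to zero as the signal slows down, while the error under $\psi^\circ$ does not.
\end{example}

On irregular networks, the optimum can also be far above the uniform rule.

\begin{example}
Take a complete bipartite network without losses, with $m\ge3$ hubs on one side and $M=m\lceil\log m\rceil$ sensors on the other. Choose $\gamma$ so that $\beta=\sqrt m\,\Delta$. The two-hop graph is complete, so $\psi_i^\circ=\gamma^2/N$. Also $\psi_i^u\le1/m$. The static rule with $b_i=\beta$ at the sensors and $b_i=\Delta$ at the hubs meets (B). For $t\ge2$, its thresholds at sensors and hubs are, respectively,
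\[
\frac{m}{(\sqrt m+1)^2+4m}\ge\frac18,\qquad \frac1{4+M(\sqrt m+1)^2}\ge\frac1{8m^3}.
\]
The hubs make up a fraction at most $1/\log m$ of the nodes, so $e^{J_B^*/N}\ge e^{-3}/8$. The optimal geometric mean thus exceeds that of $\psi^\circ$ by a factor $\Omega(N)$. It exceeds that of the uniform rule, and of every policy enforcing $\|K(t)\|\le\gamma$, by a factor $\Omega(N/\log N)$.

On no network can the gain over $\psi^\circ$ exceed $N/\gamma^2$. Indeed, $F_\nu<0$ gives $J_A^*\le0$. The vector $(\gamma^2/N)\one$ satisfies~\eqref{eq:twohop}, so $e^{J(\psi^\circ)/N}\ge\gamma^2/N$ by Proposition~\ref{prop:old}.
\end{example}

\section{Conclusions and Future Work}\label{sec:end}

The two-hop equations of~\cite{FSJS} maximize the product of the thresholds within a sufficient condition for stability. Under the exact bias constraint, the long-run version of this problem can be solved over all causal policies, for any stationary loss process. For i.i.d.\ losses the solution is a one-hop rule, and the nodes can compute it while they estimate.

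Two questions remain open. For links with memory, our policy uses the conditional law of the next loss pattern of the whole network, and we have not shown how well local information can replace it. We have also not determined which thresholds minimize the steady-state variance on a general network.

\end{document}
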